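# Nonlinear Consistent Reconstruction from Noisy Under-Determined Samples: Minimum Variance in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the minimum variance of consistent reconstruction from finitely many real, noisy, under-determined samples. The reconstruction may be any measurable map into a finite-dimensional reconstruction space that reproduces the samples on average, and the variance may be measured in any norm. Hirabayashi's sampling theorem treats linear reconstruction and the Hilbert norm. We first show that, for every zero-mean noise of finite covariance, the worst-case variance over all signals is minimized by a linear reconstruction in a complementary subspace $L$, plus a correction that depends only on the observable part of the noise. No correction is needed for Gaussian noise, or in the worst case over all noises of a given covariance. We then characterize the optimal $L$. Finally, for Gaussian noise and Gaussian signals whose power is $\rho^2\ge1$ times that of the effective noise, we find how much nonlinear reconstruction can gain. If at most $k$ dimensions are left undetermined by the samples, the largest factor by which the standard deviation can be reduced, over all systems and norms, is asymptotic to $\theta/\sin(\min\{\theta,\pi/2\})$ as $k\to\infty$, where $\theta=\log k/(\pi\sqrt{1+\rho^2})$.**

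## I. Introduction

Shannon's sampling theorem recovers a bandlimited signal exactly [1]. Most signals lie outside the space used for their reconstruction, and a criterion is then needed to select an approximation. Consistency is a standard one: sampling the reconstruction should return the samples of the original [2], [3].

In the under-determined case, a nonzero subspace $V_0$ of the reconstruction space is invisible to the sampling functions. Consistent reconstruction becomes unique once a complement $L$ of $V_0$ is selected. This has been done using prior information [4] and by a minimax principle [5].

Hirabayashi [6] selected $L$ by its response to noise. He found the linear reconstruction of minimum variance for each $L$, and showed that $L$ is optimal exactly when it contains a subspace determined by the noise covariance. Related results on linear reconstruction appear in [7] for over-determined sampling, in [8] for under-determined regression, and in [9] for non-Euclidean matrix norms.

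The theorem of [6] compares only linear reconstructions, and only in the Hilbert norm. In that norm the component in $V_0$ splits off orthogonally, so that the nonlinear question reduces to classical estimation theory [10]. For peak error and other norms there is no such splitting. A nonlinear rule can then use its component in $V_0$ to cancel fluctuations of the remaining components.

The best general bound on this effect that we know follows from Pisier's inequality [11], [12]. For Gaussian noise it limits the gain in standard deviation to $C\log(K+1)$, where $K$ is the number of reconstruction functions. Bourgain showed that the logarithm in Pisier's inequality is necessary [13]. This bound does not depend on the signal strength, and it cannot show that a linear reconstruction is optimal or nearly optimal.

In this paper, we remove both restrictions. For any norm and any zero-mean noise of finite covariance, we solve the problem of minimizing the worst-case variance over all measurable consistent rules (Theorem 1). An optimal rule always has its averages in a linear subspace $L$. We then characterize the subspaces that are optimal for linear reconstruction (Theorem 2). The minimum variance and the optimality condition of [6] are recovered for the Hilbert norm.

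At a finite signal-to-noise ratio $\rho^2$, nonlinear rules can do better. For Gaussian signals and noise with $\rho\ge1$, Theorem 3 bounds their gain explicitly for every $k=\dim V_0$. It also gives the largest possible gain, asymptotically in $k$ and uniformly in $\rho$. As $k\to\infty$, linear reconstruction is asymptotically optimal in every norm if and only if $\rho/\log k\to\infty$.

Section II fixes the notation and recalls the noiseless case. Section III treats noisy samples and nonlinear rules. Section IV discusses the choice of $L$ and the gain at a finite signal-to-noise ratio. Section V concludes, and the appendices contain the proofs.

## II. Noiseless Consistent Sampling

Let $H$ be a real Hilbert space. Complex data can be treated as real data of twice the dimension. The sampling operator $A_s:H\to\mathbf R^N$ is
$$A_sf=(\langle f,\psi_n\rangle)_{n=0}^{N-1}.$$
The sampling space $V_s$ is spanned by the $\psi_n$, and the reconstruction space $V_r\subset H$ is spanned by $K$ reconstruction functions. We write $\mathcal R(\cdot)$ for the range of an operator, $(\cdot)^\dagger$ for its Moore–Penrose inverse, and $|\cdot|$ for the Euclidean norm.

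As in [4], [6], we assume that $V_r+V_s^\perp=H$. Put
$$W=\mathcal R(A_s),\qquad V_0=V_r\cap V_s^\perp .$$
Then $A_s$ maps $V_r$ onto $W$ with kernel $V_0$. The under-determined case is $V_0\neq\{0\}$. Throughout, $L$ denotes a complement of $V_0$ in $V_r$.

*Proposition 1:* [4] For every $f\in H$, the unique $\tilde f\in L$ with $A_s\tilde f=A_sf$ is $Pf$, where $P$ is the oblique projection onto $L$ along $V_s^\perp$.

Put $T_L=PA_s^\dagger$. On $W$, this is the inverse of $A_s|_L$. Conversely, every linear right inverse $T:W\to V_r$ of $A_s$ equals $T_L$ on $W$, with $L=T(W)$.

From now on, $\|\cdot\|$ is an **arbitrary norm on $V_r$**.

## III. Noisy Consistent Sampling

We observe $y=d+\varepsilon$, where $d=A_sf\in W$. The noise $\varepsilon$ has zero mean and a finite, possibly singular, covariance matrix $Q$.

A *rule* is a Borel map $R:\mathbf R^N\to V_r$. It is *consistent* if, for every $d\in W$, the average
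$$m(d)=E\,R(d+\varepsilon)$$
exists and satisfies $A_sm(d)=d$. The averages need not lie in any subspace $L$. The variance of the rule at $d$ is
$$J[R](d)=E\|R(d+\varepsilon)-m(d)\|^2 .$$

We use the noise-suppressing projection of [6]:
$$\Pi=I-A_sA_s^\dagger,\qquad \Psi=\Pi Q\Pi,\qquad P_t=I-Q\Psi^\dagger .$$
The identities $\Psi^\dagger=\Pi\Psi^\dagger\Pi$ and $\Psi\Psi^\dagger\Pi Q=\Pi Q$ imply that $P_t$ is idempotent and fixes $W$. They also give $\Pi P_tQ=0$ and $P_tQ(I-P_t)^T=0$. Hence the noise splits into the uncorrelated parts
$$\eta=P_t\varepsilon,\qquad \zeta=\varepsilon-\eta .$$
The *effective noise* $\eta$ lies in $W$ almost surely and has covariance $\Sigma=P_tQ$. The part $\zeta=y-P_ty$ is observable.

The reconstruction of [6] is $R_L(y)=T_LP_ty$. It is consistent, and its variance at every $d$ is
$$J_0[L]=E\|T_L\eta\|^2 .$$
We put $J_{\min}=\min_LJ_0[L]$. Our first result covers all rules.

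*Theorem 1:* For every norm and every zero-mean noise of finite covariance,
$$\min_R\ \sup_{d\in W}J[R](d)=\min_{L,h}E\|T_L\eta-h(\zeta)\|^2. \tag{1}$$
Here $R$ ranges over all consistent rules, and $h$ over all Borel maps into $V_r$ with $Eh(\zeta)=0$. Both minima are attained. If $(L,h)$ is optimal on the right, then
$$R(y)=T_LP_ty-h(y-P_ty) \tag{2}$$
is optimal on the left.

No continuity or growth condition is imposed on $R$, and the noise need not have a density. The average of (2) is $T_Ld$. Thus the use of a linear subspace, which is an assumption in [4], [6], costs nothing in worst-case variance.

In the Hilbert norm, the best correction is Pitman's, namely $h(\zeta)=T_LE[\eta\,|\,\zeta]$ [10]. In two important cases no correction is needed, whatever the norm.

*Corollary 1:*

(a) If $\eta$ and $\zeta$ are independent, the value of (1) is $J_{\min}$, and it is attained by some $R_L$. This holds for Gaussian noise. It also holds for any noise if the $\psi_n$ are linearly independent.

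(b) Let $\mathcal N$ be the class of all noise distributions with zero mean and covariance $Q$. Among the rules that are consistent for every member of $\mathcal N$, some $R_L$ minimizes $\sup_{\mathcal N}\sup_{d\in W}J[R](d)$.

Part (b) is the noise model of [6]. In the Hilbert norm, $J_0[L]$ depends on the noise only through $Q$. The minimum found in [6] is therefore the minimax value over all measurable consistent rules.

## IV. Minimum Variance Consistent Sampling

We next identify the subspaces that attain $J_{\min}$ for a given noise distribution. Let $U=\mathcal R(\Sigma)\subset W$.

*Theorem 2:* There is a nonempty compact convex set $\mathcal T$ of linear right inverses $U\to V_r$ of $A_s$ such that $J_0[L]=J_{\min}$ if and only if $L\supset T(U)$ for some $T\in\mathcal T$. If the norm is strictly convex, $\mathcal T$ has a single element $T$, and the condition is
$$L\supset L_n:=T(U).$$
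If moreover $V_0\ne\{0\}$, the optimal $L$ is unique if and only if $\mathcal R(P_tQ)=\mathcal R(A_s)$.

For the Hilbert norm, let $V_1$ be the orthogonal complement of $V_0$ in $V_r$. Pythagoras' theorem gives $L_n=T_{V_1}(U)$, which is the subspace found in [6].

For other norms, $V_1$ can be a poor choice. Let $H=V_r=\mathbf R^{k+1}$, and take one sample with $\psi_0=(1,k^{-1/2},\dots,k^{-1/2})$ and noise variance $\sigma^2$. In the peak norm,
$$J_0[V_1]=\frac{\sigma^2}{4},\qquad J_0[\operatorname{span}\{(1,\dots,1)\}]=\frac{\sigma^2}{(1+\sqrt k)^2}.$$
The choice of $L$ thus changes the variance by a factor larger than $k/4$.

Theorem 1 takes the worst case over signals of unlimited size. We now limit the signal power. Let the noise be Gaussian with $\Sigma\ne0$. Let $d$ be independent of the noise and Gaussian, with zero mean and covariance $\rho^2\Sigma$. Define
$$J_\rho[R]=E_d\,J[R](d),\qquad \Gamma_k(\rho)=\sup\left(\frac{J_{\min}}{J_\rho[R]}\right)^{1/2}.$$
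The supremum runs over all systems with $\dim V_0\le k$, all norms, all such Gaussian noises, and all consistent rules. The numbers $N$ and $K$ are unrestricted. Taking $R=R_L$ shows that $\Gamma_k(\rho)\ge1$.

Put
$$t=\frac1{\sqrt{1+\rho^2}},\qquad s=\rho t,\qquad \gamma(\theta)=\frac{\theta}{\sin(\min\{\theta,\pi/2\})}.$$

*Theorem 3:*

(a) Let $k\ge1$ and $\rho\ge1$. If $\tau\ge2$ satisfies
$$\sinh(\pi\tau/4-1)\ge48\,\tau\sqrt k, \tag{3}$$
then
$$\Gamma_k(\rho)\le\frac{t\tau/2}{\sin(\min\{st\tau/2,\ \pi/2\})}. \tag{4}$$

(b) As $k\to\infty$, uniformly in $\rho\ge1$,
$$\Gamma_k(\rho)=\left(1+O\Big(\frac{\log\log k}{\log k}\Big)\right)\gamma\!\left(\frac{\log k}{\pi\sqrt{1+\rho^2}}\right). \tag{5}$$
The lower bound in (5) is achieved with white noise, the peak norm on a space of functions, and a rule satisfying $A_sR(y)=y$ for all $y$.

The smallest $\tau$ in (3) is $(2/\pi)\log k+O(\log\log k)$. For $\rho\ge\tau$, the bound (4) is $1+O(\tau^2/\rho^2)$. For example, $\tau=20$ satisfies (3) for all $k\le10^6$. At $\rho=100$, that is at 40 dB, no consistent rule then reduces the standard deviation by as much as $0.2\%$, in any norm.

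Eq. (5) describes three regimes for large $k$:

- If $\rho/\log k\to0$, the gain is asymptotic to $\log k/(\pi\sqrt{1+\rho^2})$ and is unbounded.
- If $\rho/\log k\to\lambda\in(0,\infty)$, it tends to $\gamma(1/(\pi\lambda))>1$.
- If $\rho/\log k\to\infty$, it tends to $1$.

## V. Conclusion

We have extended minimum variance consistent sampling to all measurable rules and all norms. In the worst case over signals, an optimal rule reconstructs linearly in a subspace $L$, up to a correction computed from the observable noise. For Gaussian signals and noise with $\rho\ge1$, the largest gain of nonlinear reconstruction is given asymptotically by (5), and it disappears when $\rho$ is large compared with $\log\dim V_0$. We have not determined $\Gamma_k(\rho)$ exactly for fixed $k$, nor its analogue for non-Gaussian noise.

## Appendix A: Proofs of Theorem 1 and Corollary 1

We average over translations of the signal, an idea familiar from invariant estimation [10] and from the linearization of Lipschitz maps [14]. Since $R$ need not be locally integrable, only its increments can be averaged.

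*Proof of Theorem 1.* The random vectors $T_L\eta-h(\zeta)$ of finite second moment form a closed affine subspace of a reflexive $L^2$ space. Hence the minimum on the right of (1) is attained. The rule (2) is consistent and has variance $E\|T_L\eta-h(\zeta)\|^2$ at every $d$.

It remains to take a consistent $R$ with $J^*=\sup_dJ[R](d)<\infty$ and to find $(L,h)$ with $E\|T_L\eta-h(\zeta)\|^2\le J^*$.

*Step 1: Averaging.* Let $\pi_n$ be the probability density on $W$ proportional to $e^{-|d|/n}$. It satisfies
$$|\pi_n(d-x)-\pi_n(d)|\le(e^{|x|/n}-1)\,\pi_n(d). \tag{6}$$
Put $D(d,e)=R(d+e)-m(d)$ and
$$c_n(e)=\int D(d,e)\pi_n(d)\,\mathrm dd,\qquad b_n(e)=\int\|D(d,e)\|\pi_n(d)\,\mathrm dd .$$
Then $Ec_n(\varepsilon)=0$ and $E\|c_n(\varepsilon)\|^2\le Eb_n(\varepsilon)^2\le J^*$. Along a subsequence, $c_n$ converges weakly in $L^2$ to a function $c$ with
$$Ec(\varepsilon)=0,\qquad E\|c(\varepsilon)\|^2\le J^*.$$

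Let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$ given $\zeta$. Put $\eta'=P_t\varepsilon'$ and $w=\varepsilon-\varepsilon'=\eta-\eta'\in W$. Since $d+w+\varepsilon'=d+\varepsilon$,
$$m(d+w)-m(d)=D(d,\varepsilon)-D(d+w,\varepsilon').$$
For $x\in W$ and $|w|,|x|\le B$, Eq. (6) therefore gives
$$\Big\|\int\big(m(d+w)-m(d)\big)\pi_n(d-x)\,\mathrm dd-c_n(\varepsilon)+c_n(\varepsilon')\Big\|\le(e^{2B/n}-1)\big(b_n(\varepsilon)+b_n(\varepsilon')\big). \tag{7}$$
The integral converges absolutely almost surely, and the right side tends to zero in $L^2$. Apply $A_s$, use $A_sm(d)=d$, and pass to the weak limit. Since $B$ is arbitrary,
$$A_s\big(c(\varepsilon)-c(\varepsilon')\big)=w\quad\text{a.s.} \tag{8}$$

*Step 2: Linearity.* Let $U'$ be the smallest subspace containing $w$ almost surely, and let $q=\dim U'$. We show that
$$c(\varepsilon)-c(\varepsilon')=Tw\quad\text{a.s.} \tag{9}$$
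for a linear map $T:U'\to V_r$. This is trivial if $q=0$.

Otherwise, take independent copies $(\varepsilon_i,\varepsilon_i')$, $1\le i\le q+1$, of the pair, with differences $w_i$. Let $a_i$ be the signed $q\times q$ minors of $(w_1,\dots,w_{q+1})$ in a basis of $U'$, so that $\sum_ia_iw_i=0$. Let the $\xi_j$ be independent and uniform on $[0,1]$, and put $Z_i=\sum_{j\ne i}\xi_jw_j$.

For a bounded Borel function $\chi$ on $W$, the function $\tilde\chi(x)=\int\chi(d)\pi_n(d-x)\,\mathrm dd$ is $C^1$. Moreover,
$$E_\xi[\tilde\chi(Z_i+w_i)-\tilde\chi(Z_i)]=E_\xi\Big\langle\nabla\tilde\chi\Big(\sum_j\xi_jw_j\Big),w_i\Big\rangle .$$
Multiplying by $a_i$ and summing, we obtain
$$\sum_ia_i\,E_\xi\int\big(\chi(d+w_i)-\chi(d)\big)\pi_n(d-Z_i)\,\mathrm dd=0 .$$
Take for $\chi$ a coordinate of $m$ clipped to $[-M,M]$. Clipping does not increase increments, so dominated convergence as $M\to\infty$ gives the same identity for $m$.

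By (7), $\sum_ia_i(c_n(\varepsilon_i)-c_n(\varepsilon_i'))$ tends to zero in $L^2$ on each event $\{\sum_j|w_j|\le B\}$. Hence
$$\sum_ia_i\big(c(\varepsilon_i)-c(\varepsilon'_i)\big)=0\quad\text{a.s.}$$
With positive probability, $w_1,\dots,w_q$ form a basis of $U'$. Fix the first $q$ pairs so that they do, and so that the identity holds almost surely in the last pair. Then $a_{q+1}$ is a nonzero constant and $a_1,\dots,a_q$ are linear in $w_{q+1}$. This proves (9).

*Step 3: Conclusion.* By (8) and (9), $T$ is a right inverse of $A_s$ on $U'$. Extend it to a right inverse $T_L$ on $W$. By (9),
$$c(\varepsilon)-T_L\eta=c(\varepsilon')-T_L\eta'\quad\text{a.s.}$$
The two sides are conditionally independent given $\zeta$, so their common value is a function $-h(\zeta)$. It has zero mean, and $E\|T_L\eta-h(\zeta)\|^2=E\|c(\varepsilon)\|^2\le J^*$. ∎

*Proof of Corollary 1.* (a) Under independence, Jensen's inequality gives $E\|T_L\eta-h(\zeta)\|^2\ge J_0[L]$. Uncorrelated jointly Gaussian vectors are independent. If the $\psi_n$ are linearly independent, then $\zeta=0$.

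(b) Let $\nu$ be any zero-mean distribution on $U$ with covariance $\Sigma$. Add to $\eta\sim\nu$ an independent zero-mean Gaussian vector with covariance $(I-P_t)Q(I-P_t)^T$. The sum has a distribution in $\mathcal N$, and its effective noise is $\eta$. By (a), every admissible rule has worst-case variance at least
$$\sup_\nu\min_TE_\nu\|T\eta\|^2,$$
where $T$ ranges over right inverses on $U$.

The objective is affine in $\nu$, and convex and continuous in $T$. It is comparable to the squared norm of $T$, uniformly in $\nu$, so $T$ may be confined to a compact convex set. Fan's minimax theorem [15] allows us to exchange the supremum and the minimum. The resulting value is attained by $R_L$, where $T_L$ extends a minimizing $T$. ∎

## Appendix B: Proof of Theorem 2

The right inverses $T:U\to V_r$ form an affine space. Since the covariance of $\eta$ is nondegenerate on $U$, the function $T\mapsto E\|T\eta\|^2$ is convex, continuous and coercive. Its minimizers form a nonempty compact convex set $\mathcal T$.

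Every such $T$ extends to a right inverse on $W$, and $J_0[L]$ depends only on $T_L|_U$. Since $A_s$ is injective on $L$, we have $T_L|_U=T$ if and only if $L\supset T(U)$. This proves the first assertion.

If the norm is strictly convex, its square is a strictly convex function. Two minimizers then agree at $\eta$ almost surely, and hence on $U$. Finally, when $V_0\neq\{0\}$, the extension of $T$ to $W$ is unique exactly when $U=W$. ∎

## Appendix C: Proof of Theorem 3(a)

The proof uses an analytic family of Gaussian averages together with John's theorem, as do the proofs of Pisier's inequality [11], [12]. The dependence on $\rho$ comes from a bound on the increments of this family. We convert that bound into a bound on the derivative with the following lemma, which adapts the zero-counting argument of Duffin and Schaeffer [16] to a strip.

*Lemma 1:* Let $u$ be analytic near the strip $|\operatorname{Im}w|\le b$. Suppose that $|u|\le\sinh(\tau b)$ on the strip, and that $u\to0$ uniformly there as $|\operatorname{Re}w|\to\infty$. Suppose also that $u$ maps $\mathbf R$ into $[-1,1]$ and that $u(w_0)=1$ for some real $w_0$. Then
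$$u(w)\ge\cos\tau(w-w_0)\qquad\text{for real }w\text{ with }|w-w_0|\le\pi/\tau .$$

*Proof.* Fix $0<\lambda<1$ and $w_1\in\mathbf R$. Choose the real phase of $c(w)=\cos(\tau w+\vartheta)$ so that $c(w_1)=\lambda u(w_1)$ and $c'(w_1)u'(w_1)\ge0$.

Consider the rectangle with horizontal sides on $\operatorname{Im}w=\pm b$ and vertical sides through distant extrema of $c$, one on each side of $w_1$. On the horizontal sides $|c|\ge\sinh(\tau b)$, and on the vertical sides $|c|\ge1$. Thus $|\lambda u|<|c|$ on the boundary.

By Rouché's theorem, the number of zeros of $c-\lambda u$ inside equals the number of intervals between consecutive extrema of $c$. The function changes sign on each such interval. It therefore has exactly one zero in each, and this zero is simple.

It follows that $(c-\lambda u)'(w_1)$ has the sign of $c'(w_1)$. Hence
$$\lambda|u'(w_1)|<|c'(w_1)|=\tau\sqrt{1-\lambda^2u(w_1)^2}.$$
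So $\arccos(\lambda u)$ is $\tau$-Lipschitz on $\mathbf R$. Letting $\lambda\to1$ proves the lemma. ∎

Now let $R$ be a consistent rule with $J_\rho[R]$ finite, and scale the norm so that $J_\rho[R]\le1$. We must bound $J_{\min}^{1/2}$ by the right side of (4).

Identify $U$ with $\mathbf R^p$ so that $\eta$ and $d/\rho$ are standard Gaussian vectors. Then $X=t(d+\eta)$ is standard Gaussian too. Put $F(x)=E_\zeta R(x/t+\zeta)$. Since $\zeta$ is independent of $(d,\eta)$,
$$E[F(X)\,|\,d]=m(d),\qquad\|F(X)-m(d)\|_2\le1, \tag{10}$$
where $\|Y\|_2=(E\|Y\|^2)^{1/2}$. Note that $s^2+t^2=1$ and $t^2\le1/2$.

*Step 1: The size of $F$.* Two jointly Gaussian standard vectors $X,X'$ with cross-covariance $cI$, $s^2\le c\le1$, can be written as $t(d+\eta)$ and $t(d+\eta')$. Here $\eta,\eta'$ are standard and independent of $d$. By (10), $\|F(X)-F(X')\|_2\le2$.

Rotate $X$ into an independent copy in $n=\lceil\pi/(2\sqrt2\,t)\rceil\le2/t$ equal steps. Each step has correlation $\cos(\pi/2n)\ge1-t^2=s^2$. Hence $F$ is square integrable, and
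$$\|F-EF\|_2\le4/t. \tag{11}$$

*Step 2: Hermite expansion.* Write $F-EF=\sum_{j\ge1}F_j$, where $F_j$ is the Hermite component of degree $j$. By Mehler's formula, $E[F_j(X)\,|\,\xi]=c^jF_j(\xi)$ whenever $X,\xi$ are jointly Gaussian, standard, and have cross-covariance $cI$. In particular,
$$m(\rho x)=EF+\sum_{j\ge1}s^jF_j(x).$$
Apply $A_s$ and compare degrees. We find that $tF_1$ is a linear right inverse on $U$, and that $F_j$ takes values in $V_0$ for $j\ge2$. Thus $J_{\min}^{1/2}\le t\|F_1\|_2$.

Choose a norm-one functional $\Lambda$ on the $V_r$-valued Gaussian $L^2$ space with $\Lambda F_1=\|F_1\|_2$. Put
$$g(z)=\sum_{j\ge1}z^j\Lambda F_j,\qquad|z|<1 .$$
Then $J_{\min}^{1/2}\le tg'(0)$.

For $a^2+b^2\le1$, let $\xi=a\eta+bd/\rho+\sqrt{1-a^2-b^2}\,\eta''$, where $\eta''$ is an independent standard Gaussian vector. Conditioning (10) on $\xi$ and applying $\Lambda$ gives
$$|g(sb+ta)-g(sb)|\le1\qquad(a^2+b^2\le1,\ |sb+ta|<1). \tag{12}$$

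*Step 3: A bound on the disc.* By John's theorem [11], there are norm-one functionals $f_i$ on $V_0$ and weights $c_i>0$ such that $\sum c_i\le k$ and $\sum c_if_i(v)^2\ge\|v\|^2$ on $V_0$. Extend the $f_i$ to $V_r$ by the Hahn–Banach theorem.

The Hilbertian seminorm $(\sum c_if_i(v)^2)^{1/2}$ is at most $\sqrt k\,\|v\|$ on $V_r$ and at least $\|v\|$ on $V_0$. Hermite components are orthogonal for this seminorm. Hence (11) gives, for real $|\lambda_j|\le1$,
$$\Big\|\sum_{j\ge2}\lambda_jF_j\Big\|_2\le4\sqrt k/t .$$
Taking $\lambda_j=1$ shows that $\|F_1\|_2\le4(1+\sqrt k)/t$. Taking $\lambda_j=\operatorname{Re}(e^{i\alpha}z^j)$ for all real $\alpha$ then yields
$$|g(z)|\le12\sqrt k/t\qquad(|z|<1). \tag{13}$$

*Step 4: Passage to a strip.* The function $G(w)=g(\tanh w)$ is analytic for $|\operatorname{Im}w|<\pi/4$. Put
$$u(w)=tG'(w)\cosh^{-4}w .$$
In this strip $|\cosh^{-2}w|=|1-\tanh^2w|\le2$. On the narrower strip $|\operatorname{Im}w|\le\pi/4-1/\tau$, Cauchy's estimate, (13) and (3) give
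$$|u|\le48\tau\sqrt k\le\sinh(\pi\tau/4-1).$$
Also, $u\to0$ uniformly at infinity there.

Let $M=\max_{\mathbf R}|u|$, attained at $w_0$. Then $J_{\min}^{1/2}\le u(0)\le M$. The right side of (4) is at least $1$, so we may assume $M>1$. Lemma 1 then applies to $\pm u/M$.

Let $l=\min\{st,\pi/\tau\}$ and $I=[w_0-l/2,\,w_0+l/2]$. Let $x,x'$ be the hyperbolic tangents of the endpoints of $I$, labelled so that $|x|\le|x'|$. Integrating $tG'=u\cosh^4w$ over $I$ gives
$$t\,|g(x')-g(x)|\ge\frac{2M}\tau\sin\frac{\tau l}2\cdot\min_I\cosh^4w. \tag{14}$$
It suffices to prove that
$$|g(x')-g(x)|\le\min_I\cosh^4w, \tag{15}$$
because (14) and (15) bound $M$ by the right side of (4).

*Step 5: Proof of (15).* By (12), $|g(x')-g(x)|\le1$ whenever
$$x^2/s^2+(x'-x)^2/t^2\le1. \tag{16}$$

If $0\in I$, then $|x|$ and $|x'-x|$ are at most $st$, so (16) holds.

If $0\notin I$, then $|x'-x|\le st(1-x^2)$ and $\min_I\cosh^4w=(1-x^2)^{-2}$. Suppose first that $x^2\le1/3$. The left side of (16) is at most $x^2/s^2+s^2(1-x^2)^2$. This expression is separately convex in $x^2\in[0,1/3]$ and $s^2\in[1/2,1]$. Its values at the corners are $1/2$, $1$, $8/9$ and $7/9$, so (16) holds again.

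Finally, suppose that $0\notin I$ and $x^2>1/3$. The right side of (15) then exceeds $2$. By symmetry, let $0<x<x'$. Write $x=\sin\alpha$, $x'=\sin\alpha'$ and $t=\sin\vartheta$ with acute angles. The map $w\mapsto\arcsin\tanh w$ is $1$-Lipschitz, so $\alpha'-\alpha\le l\le\vartheta\le\pi/4$.

Take $b=\sin(\alpha'-\vartheta)$. As $a$ ranges over $a^2\le1-b^2$, the point $sb+ta$ ranges over $[\sin(\alpha'-2\vartheta),\sin\alpha']$. This interval contains both $x$ and $x'$. Two applications of (12) give $|g(x')-g(x)|\le2$. ∎

## Appendix D: Proof of Theorem 3(b)

Let $\tau_0=(2/\pi)\log k$. We use that $\gamma(\theta)$ is increasing, that $\gamma(\theta)/\theta$ is nonincreasing, and that $\gamma(\theta)\le\theta+\pi/2$. Below, $k$ is large and $C$ denotes absolute constants.

*Upper bound.* Take $\tau=\tau_0+O(\log\log k)$ satisfying (3). If $st\tau\ge\pi$, the right side of (4) equals $\gamma(t\tau/2)$. Otherwise it is at most $\gamma(t\tau/2)/s$. In that case $t\le\sqrt2\,\pi/\tau$, so $1/s=1+O(\tau^{-2})$. Since $\gamma(t\tau/2)\le(\tau/\tau_0)\gamma(t\tau_0/2)$, the upper bound in (5) follows.

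*Lower bound.* Like Bourgain's example [13], [12], the construction starts from a bounded oscillating function and reduces the dimension at random. Now set
$$\tau=\frac2\pi(\log k-21\log\log k).$$
It suffices to prove that
$$\Gamma_k(\rho)\ge(1-C/\tau)\,\gamma(t\tau/2). \tag{17}$$
For $\rho>\tau^2$ this follows from $\Gamma_k\ge1$. So let $\rho\le\tau^2$, and put
$$\kappa=1/t\le2\tau^2,\qquad p=\lceil\tau^6\rceil,\qquad\lambda=(1+3/\tau)\kappa\sqrt p,\qquad r=1-1/\tau .$$

*Step 1: A scalar function.* On the unit disc let
$$g(z)=(1-z^2)\sin(\tau\operatorname{artanh}z)=\sum_jg_jz^j .$$
Since $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$, we have $|g|\le2e^{\pi\tau/4}$. Cauchy's estimates give
$$\sum_j|g_j|r^j\le B:=2\tau e^{\pi\tau/4}.$$

Extend $g$ by zero to the rest of the real line. On $\mathbf R$ it is bounded by $1$ and is $(\tau+2)$-Lipschitz. For $|x|\le1$ it satisfies $|g(x)-\tau x|\le C\tau^3|x|^3$. We claim that
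$$|g(x)-g(x')|\le\Big(1+\frac\pi\tau\Big)\frac{\tau t}{\gamma(t\tau/2)}\qquad\text{if }|x-x'|\le t. \tag{18}$$

Let $S(v)=2\sin(\min\{v,\pi\}/2)$. This function is concave and nondecreasing, and $S(\tau t)=\tau t/\gamma(t\tau/2)$. If $\tau t\ge\pi$, then $S(\tau t)=2$ and (18) is immediate.

Otherwise, by clipping and continuity, we may assume $|x'|\le|x|<1$. Then $|\operatorname{artanh}x-\operatorname{artanh}x'|\le t/(1-x^2)$, so
$$|g(x)-g(x')|\le(1-x^2)\,S\Big(\frac{\tau t}{1-x^2}\Big)+2t\le S(\tau t)+2t .$$
Since $S(\tau t)\ge2\tau t/\pi$, this proves (18).

*Step 2: An ideal rule.* Consider bounded Borel functions on the unit sphere of $\mathbf R^p$, with the peak norm $\|v\|=\sup_\omega|v(\omega)|$. Define their samples by
$$Av=p\int v(\omega)\,\omega\,\mathrm d\omega\in\mathbf R^p,$$
where $\mathrm d\omega$ is the uniform probability measure. The function $e_y(\omega)=\langle y,\omega\rangle$ satisfies $Ae_y=y$ and $\|e_y\|=|y|$. Bessel's inequality gives $|Av|\le\sqrt p\,\|v\|$.

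Put
$$R^*(y)(\omega)=\frac\lambda\tau\,g\Big(\frac{\langle y,\omega\rangle}\lambda\Big).$$
By symmetry, $AR^*(y)$ is parallel to $y$. Since $\int\omega_1^4\,\mathrm d\omega\le3/p^2$, for $|y|\le\lambda$ we have
$$|AR^*(y)-y|\le C\lambda\tau^2/p\le C\kappa. \tag{19}$$

*Step 3: Reduction of the dimension.* Take $(1/p)$-nets of the ball of radius $r$ and of the unit sphere, each with at most $(3p)^p$ points. For net points $x$ and $\omega$, we have $g(\langle x,\omega\rangle)=\langle a_x,b_\omega\rangle$, where
$$a_x=\big(\operatorname{sgn}(g_j)|g_j|^{1/2}r^{j/2}(x/r)^{\otimes j}\big)_j,\qquad b_\omega=\big(|g_j|^{1/2}r^{j/2}\omega^{\otimes j}\big)_j .$$
These vectors have squared length at most $B$.

We use the Johnson–Lindenstrauss lemma [17] in its inner-product form. For $0<\delta<1$, any $n\ge2$ such vectors can be replaced by vectors in dimension at most $C\delta^{-2}\log n$, changing each inner product by at most $\delta B$. With $\delta=1/(pB)$, we obtain vectors $a'_x,b'_\omega\in\mathbf R^{k'}$ with errors at most $1/p$, where
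$$k'\le CB^2p^3\log p\le\tau^{21}e^{\pi\tau/2}\le k .$$

Extend $b'_\omega$ to the whole sphere by taking a nearest net point. Let $V_r$ be the span of the functions $e_y$ and the $k'$ coordinates of $\omega\mapsto b'_\omega$. Then $A$ maps $V_r$ onto $\mathbf R^p$, and its kernel $V_0$ has dimension at most $k$. Any inner product on $H=V_r$ makes this a system as in Section II, with $A_s=A$. Take standard Gaussian noise, so that $\varepsilon=\eta$ and $\Sigma=I$.

For $|y|\le r\lambda$, let $x$ be a net point nearest to $y/\lambda$. Put $v_y(\omega)=(\lambda/\tau)\langle a'_x,b'_\omega\rangle$. The Lipschitz bound on $g$ gives $\|v_y-R^*(y)\|\le C\lambda/p$. With (19), this implies $|y-Av_y|\le C\kappa$. Define
$$R(y)=\begin{cases}v_y+e_{y-Av_y},&|y|\le r\lambda,\\ e_y,&|y|>r\lambda.\end{cases}$$
This rule is Borel, has linear growth, and satisfies $AR(y)=y$. It is therefore consistent. Moreover, $\|R(y)-R^*(y)\|$ is at most $C\kappa$ in the first case and at most $2|y|$ in the second.

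*Step 4: The variance of $R$.* The vector $y=d+\eta$ has covariance $\kappa^2I$, and $r\lambda\ge(1+1/\tau)\kappa\sqrt p$. By Gaussian concentration, each of the events $|y|>r\lambda$ and $|\eta|>t\lambda$ has probability at most $e^{-\tau^4/2}$. Hence $\|R(y)-R^*(y)\|_2\le C\kappa$.

For each $\omega$, the Lipschitz bound on $g$ also gives
$$|E_\eta R^*(d+\eta)(\omega)-R^*(d)(\omega)|\le(1+2/\tau)\,E|\langle\eta,\omega\rangle|\le2 .$$
These two estimates and Jensen's inequality give $\|m(d)-R^*(d)\|_2\le C\kappa$.

On the event $|\eta|\le t\lambda$, Eq. (18) yields
$$\|R^*(y)-R^*(d)\|\le\Big(1+\frac\pi\tau\Big)\frac{\lambda t}{\gamma(t\tau/2)} .$$
Off this event the difference is at most $2\lambda/\tau$, which contributes at most $C\kappa$ in $L^2$. Finally, $\kappa\,\gamma(t\tau/2)\le C\tau^2\le C\sqrt p/\tau$. The triangle inequality now gives
$$J_\rho[R]^{1/2}\le\Big(1+\frac C\tau\Big)\frac{\sqrt p}{\gamma(t\tau/2)}. \tag{20}$$

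*Step 5: The variance of linear rules.* Every right inverse has the form $T\eta=e_\eta+\sum_n\eta_nv_n$ with $v_n\in V_0$. Evaluate this function at $\omega=\eta/|\eta|$, which is uniform on the sphere and independent of $|\eta|$. Since $Av_n=0$,
$$E\big[\eta_nv_n(\eta/|\eta|)\big]=E|\eta|\int\omega_nv_n(\omega)\,\mathrm d\omega=0 .$$
Therefore $E\|T\eta\|\ge E|\eta|\ge\sqrt p-1$, and so $J_{\min}^{1/2}\ge\sqrt p-1$. Together with (20), this proves (17). ∎

## References

[1] C. E. Shannon, "Communication in the presence of noise," Proc. IRE, vol.37, pp.10–21, 1949.

[2] M. Unser and A. Aldroubi, "A general sampling theory for nonideal acquisition devices," IEEE Trans. Signal Processing, vol.42, no.11, pp.2915–2925, 1994.

[3] Y. C. Eldar, "Sampling with arbitrary sampling and reconstruction spaces and oblique dual frame vectors," J. Fourier Anal. Appl., vol.9, no.1, pp.77–96, 2003.

[4] A. Hirabayashi and M. Unser, "Consistent sampling and signal recovery," IEEE Trans. Signal Processing, vol.55, no.8, pp.4104–4115, 2007.

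[5] T. G. Dvorkind and Y. C. Eldar, "Robust and consistent sampling," IEEE Signal Processing Letters, vol.16, no.9, pp.739–742, 2009.

[6] A. Hirabayashi, "Consistent sampling and reconstruction of signals in noisy under-determined case," conference paper. Journal version: IEICE Trans. Fundamentals, vol.E95-A, 2012, doi:10.1587/transfun.E95.A.631.

[7] P. Berger, K. Gröchenig, and G. Matz, "Sampling and reconstruction in distinct subspaces using oblique projections," arXiv:1706.06444.

[8] D. Shen, D. Song, P. Ding, and J. S. Sekhon, "Benign overfitting beyond prediction: The ordinary least squares interpolator," arXiv:2309.15769.

[9] I. Dokmanić and R. Gribonval, "Beyond Moore-Penrose Part I: Generalized inverses that minimize matrix norms," arXiv:1706.08349.

[10] E. L. Lehmann and G. Casella, Theory of Point Estimation, 2nd ed., Springer, New York, 1998.

[11] G. Pisier, The Volume of Convex Bodies and Banach Space Geometry, Cambridge University Press, 1989.

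[12] S. Iyer, A. Rao, V. Reis, T. Rothvoss, and A. Yehudayoff, "An elementary exposition of Pisier's inequality," arXiv:2009.10754.

[13] J. Bourgain, "On martingales transforms in finite dimensional lattices with an appendix on the K-convexity constant," Math. Nachr., vol.119, pp.41–53, 1984.

[14] J. Lindenstrauss, "On nonlinear projections in Banach spaces," Michigan Math. J., vol.11, pp.263–287, 1964.

[15] K. Fan, "Minimax theorems," Proc. Nat. Acad. Sci. USA, vol.39, pp.42–47, 1953.

[16] R. J. Duffin and A. C. Schaeffer, "Some inequalities concerning functions of exponential type," Bull. Amer. Math. Soc., vol.43, pp.554–556, 1937.

[17] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," Contemp. Math., vol.26, pp.189–206, 1984.
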